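# Distribution-Free Estimation of the Sampling Variability of Nearest-Neighbor Statistics by an Alternating Jackknife

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-validated and the true confusion matrices of a nearest neighbor classifier both vary from one training set to another. We show how to recover this variation from a single training set, without any smoothness of the underlying distributions. The estimator deletes groups of neighboring points and combines the resulting jackknife sums with alternating signs.

The results cover sums of bounded scores of a fixed number of neighbors, for $n$ independent observations in strata of comparable sizes, with no ties among distances. Accuracy is governed by the strict kissing number $\tau$ of the feature space. For $\tau\le n$, the variance of such a sum is estimated with mean absolute error at most $\tau^{3/2}n^{1/2}$, up to logarithmic factors, uniformly over all distributions. Its centered distribution on the scale $\sqrt n$ is estimated uniformly consistently when $n\ge\tau^{2+\varepsilon}$.

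Both statements are sharp for the leave-one-out estimator of the 1NN-classifier in Euclidean space. The first rate is minimax up to logarithms when $\tau\le n/(\log n)^2$, and no estimator of the distribution is uniformly consistent when $n\le\tau^2$.

**Key words:** nearest-neighbor classifiers, cross-validation, variance estimation, iterated jackknife, kissing number, minimax rate.

**AMS subject classification:** 62G09, 62H30, 62G20, 62C20.

## 1 Introduction

A thematic map made by a nearest neighbor (NN-) classifier often comes with a confusion matrix obtained by leave-one-out cross-validation (CV). A second field campaign would give another training set, and with it other CV-estimates and other true cross-classification (CC-) probabilities. The user has one training set and wants to know how large these changes can be.

Belyaev (2005) treated this as the problem of estimating a sampling distribution. For the 1NN-classifier he proposed to resample the connected components of the NN-graph, with a justification that he called heuristic. He left open the case of $k>1$ neighbors. He also asked how large a training set must be before one can be sure of an accurate answer. Since the distributions are unknown, this question calls for a guarantee that is uniform over them.

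Earlier work gives upper bounds for the errors of CV-estimators (Rogers and Wagner (1978), Celisse and Mary-Huard (2018)) and normal approximations with an unknown variance (Chatterjee (2008)). The difficulty is to estimate that variance. Bengio and Grandvalet (2004) showed that the variance of $K$-fold CV has no universally unbiased estimator. The consistent estimators of Bayle et al. (2020) assume a stability that makes the CV-deviation asymptotically linear. O'Connell and Speiser (2026) give 1NN-regression as an example in which an assumption of their theory of CV variance fails. The ordinary bootstrap can fail for NN-statistics (Abadie and Imbens (2008)).

The existing remedies use local regularity. Abadie and Imbens (2006) and Lin and Han (2022) treat the responses of close neighbors as replicates. In this way Lin and Han obtain a consistent variance estimator for the Azadkia–Chatterjee coefficient at each fixed continuous distribution, without a rate. The smoothed bootstrap of Roycraft, Krebs and Polonik (2023) starts from a density estimate. Such arguments do not cover distributions that vary on the scale of the NN-distances.

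Here we construct an estimator that needs no local regularity. For fixed $k$, bounded scores and the two assumptions of Section 2, it gives the following.

* The variance is estimated uniformly over all distributions. In Euclidean space the rate is optimal up to logarithms in both the sample size $n$ and the strict kissing number $\tau$, for $\tau\le n/(\log n)^2$.
* Confidence intervals for the expectation of an NN-statistic, for example the expected number of errors of a kNN-classifier, have asymptotically exact coverage. This holds uniformly, provided that the standard deviation is at least $\tau n^{\varepsilon}$. The variance need not be of order $n$.
* The centered sampling distributions of the CV-estimator, of the true CC-probability and of their difference are estimable on the scale $n^{-1/2}$ if $n\ge\tau^{2+\varepsilon}$. For the CV-estimator the exponent 2 is exact. For the difference, which is the case Belyaev studied, we place it between 1 and 2. In both cases the required size is exponential in the Euclidean dimension.

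Two earlier ideas enter the construction. Higher-order corrections of the jackknife come from Efron and Stein (1981), Karlin and Rinott (1982), Houdré (1997) and Bousquet and Houdré (2019). Damping an alternating series by Poisson tail probabilities is the device that Orlitsky, Suresh and Wu (2016) applied to the unseen-species estimator of Good and Toulmin (1956). We show that for the jackknife series this damping reduces the bias uniformly over all orders of the Hoeffding decomposition. We then show that for NN-statistics every term that is needed can be estimated accurately.

Sections 2 and 3 describe the training sets and the functionals. Section 4 contains the estimator, the main theorem and its proof. Section 5 gives the lower bounds and an example in which resampling of NN-clusters finds only half of the variance. Section 6 discusses the limits of the results.

## 2 Training sets and the feature space

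The feature space $\mathfrak X$ is a separable metric space with distance $\rho$.

**Definition 1.** *The strict kissing number $\tau$ of $\mathfrak X$ is the largest number of points $x_1,\dots,x_\tau$ for which there is a point $y$ with $\rho(x_i,x_j)>\max\{\rho(x_i,y),\rho(x_j,y)\}$ for all $i\ne j$.*

In Euclidean $\mathbb R^d$ this is the largest number of unit vectors whose pairwise angles exceed $60^\circ$. It equals 2, 5, 12 for $d=1,2,3$, and lies between $2^{0.2d}$ and $2^{0.41d}$ for large $d$; see Conway and Sloane (1999).

The training set consists of elements $Z_j=(X_j,Y_j)$, $j\in[n]=\{1,\dots,n\}$, where $X_j\in\mathfrak X$ and $Y_j$ is an arbitrary mark.

**Assumption B1.** *The $Z_j$ are independent. The set $[n]$ is divided into known strata $I_a$ of sizes $m_a\ge\delta n$. The elements of $I_a$ have a common distribution $\mathrm P_a$, and the mark records the stratum.*

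**Assumption B2.** *For all $j$, $x\in\mathfrak X$ and $s\ge0$, we have $\mathrm P[\rho(x,X_j)=s]=0$.*

With one stratum we have i.i.d. sampling. When the strata are the classes we have Belyaev's scheme. Assumption B2 excludes ties almost surely; on the remaining null set they are broken by index. The space and the distributions may change with $n$.

Let $\Lambda=\sum_a m_a\mathrm P_a$, and let $\lambda$ be its marginal on $\mathfrak X$. Put $\ell=\lceil200\log n\rceil$, take $n>\ell$, and define

$$B(x)=\big\{y:\ \lambda\{x':\rho(x,x')\le\rho(x,y)\}\le\ell\big\},\qquad B^*(y)=\{x:\ y\in B(x)\}.$$

The set $B(x)$ is a ball centered at $x$, and $\lambda(B(x))=\ell$ by B2. These sets are used only in proofs. The next lemma is a variant of the geometric lemma of Stone (1977).

**Lemma 1.** *For every $y$ we have $\lambda(B^*(y))\le4\tau\ell$.*

*Proof.* Suppose that $b=\lambda(B^*(y))>0$. Draw $2\tau$ independent points from the normalized restriction of $\lambda$ to $B^*(y)$. Call a pair $x,x'$ close if $\rho(x,x')\le\max\{\rho(x,y),\rho(x',y)\}$. In a close pair, $x'\in B(x)$ or $x\in B(x')$, so a given pair is close with probability at most $2\ell/b$. Removing one point from every close pair leaves at most $\tau$ points, by Definition 1. Hence there are always at least $\tau$ close pairs, and $\tau\le\binom{2\tau}2\,2\ell/b$. ∎

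Since $\mathrm P_a\le\Lambda/(\delta n)$, it follows that for all $j$ and $x$

$$\mathrm P[X_j\in B(x)]\le\omega,\qquad \mathrm P[X_j\in B^*(x)]\le4\tau\omega,\qquad\text{where }\omega=\ell/(\delta n).\tag{1}$$

## 3 Nearest neighbor functionals and their differences

Fix $k\ge1$. A *score* is a measurable function $g(z;z_1,\dots,z_k)$ with $|g|\le1$. For $A\subseteq[n]$, let $g(z,A)$ be its value when $z_1,\dots,z_k$ are the $k$ nearest neighbors of $z=(x,y)$ among $(Z_j)_{j\in A}$, in order of distance. Put $g(z,A)=0$ if $|A|<k$. We call $x$ the *center* of the score.

**Definition 2.** *Given two scores $g$ and $h$, put $g_i(A)=\mathrm I(i\in A)\,g(Z_i,A\setminus\{i\})$ and $h_z(A)=h(z,A)$. The corresponding NN-functional is*

$$F(A)=G(A)+H(A),\qquad G(A)=\sum_{i=1}^n g_i(A),\qquad H(A)=\int h_z(A)\,\Lambda(dz).\tag{2}$$

We also write $F$ for $F([n])$, and put $\sigma^2=\operatorname{Var}F$. Let $\chi=0$ if $h\equiv0$, and $\chi=1$ otherwise. Thus $F$ is an observable statistic when $\chi=0$.

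Suppose that the strata are the classes. Take for both $g$ and $h$ the indicator that $z$ has class $a$ and a given kNN-rule assigns it to class $b$. Then

$$G=m_a\hat p_{ab},\qquad H=m_ap_{ab},$$

where $\hat p_{ab}$ is the CV-estimator and $p_{ab}$ is the true CC-probability of the trained classifier. The choice $h=-g$ gives $F=m_a(\hat p_{ab}-p_{ab})$. In that case $|\mathrm EF|\le k$, because at most $k$ single deletions can change the decision at a test point. Other examples are the total CV-loss for a bounded loss function and the difference between the CV-errors of two rules that use the same distance.

For a set function $f$ and $S\subseteq A\subseteq[n]$, define the deletion difference

$$D_S^Af=\sum_{U\subseteq S}(-1)^{|U|}f(A\setminus U),$$

and put $D_S^Af=0$ if $S\not\subseteq A$. We write $D_S$, $D_S^{-i}$ and $D_S^{-ij}$ when $A$ is $[n]$, $[n]\setminus\{i\}$ and $[n]\setminus\{i,j\}$. Although a difference of order $r$ has $2^r$ terms, the total size of all such differences of one score is polynomial in $r$.

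**Lemma 2.** *If $f=h_z$ or $f=g_i$, then for all $A$ and $r$*

$$\sum_{|S|=r}|D_S^Af|\le\beta_r:=2^{k+1}\binom{r+k}{k}.\tag{3}$$

*Proof.* Number the elements of $A$ by their distance from $z$. For $A'\subseteq A$,

$$h_z(A')=\sum_{|J|=k}c_J\,\mathrm I\big(A'\cap[\max J]=J\big),\qquad|c_J|\le1.$$

Each indicator is a product of factors that involve one index each. Its difference $D_S^A$ is $\pm1$ if $[\max J]\setminus J\subseteq S\subseteq[\max J]$, and zero otherwise. For $|S|=r$ this requires $\max J\le r+k$, and each $J$ admits at most $2^k$ sets $S$. This gives the bound $\beta_r/2$ for $h_z$. For $i\in A$ we have $D_S^Ag_i=D_{S\setminus\{i\}}^{A\setminus\{i\}}g(Z_i,\cdot)$, which gives $\beta_r$ for $g_i$. For $i\notin A$ all the differences vanish. ∎

## 4 The alternating jackknife and its accuracy

Let $R=\lceil8\log n\rceil$. For $1\le t\le\log n$ put $w_r=\mathrm P[\Pi\ge r]$, where $\Pi$ is a Poisson variable with mean $t$. We wish to use the sums

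$$J_r=\sum_{|S|=r}(D_SF)^2 .$$

They involve the unknown $\Lambda$ when $\chi=1$. We therefore replace each integration by a test point that is withheld from the training set:

$$\hat J_r=\sum_{|S|=r}\Big\{(D_SG)^2+2\sum_jD_S^{-j}G\;D_S^{-j}h_{Z_j}+\sum_{i\ne j}D_S^{-ij}h_{Z_i}\;D_S^{-ij}h_{Z_j}\Big\}.\tag{4}$$

Also put

$$y_S=D_SG+\sum_iD_S^{-i}h_{Z_i},\qquad\hat\alpha_a=\frac1{m_a}\sum_{j\in I_a}y_{\{j\}}.$$

**Definition 3.** *The alternating jackknife estimator of $\sigma^2$ is*

$$\hat V_t=\sum_{r=1}^R(-1)^{r+1}w_r\hat J_r-w_1\sum_am_a\hat\alpha_a^2.\tag{5}$$

When $\chi=0$, the first-order part of (5) is essentially the ordinary stratified jackknife.

From now on $n\ge n_0(k,\delta)$. We write $A\lesssim B$ if $A\le C(\log n)^CB$, where $C$ depends only on $k$ and $\delta$. The symbol $\tilde O(B)$ denotes a quantity whose absolute value is $\lesssim B$. The Wasserstein distance of order one and the Lévy distance are denoted by $d_W$ and $d_L$.

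**Theorem 1.** *Let B1 and B2 hold, let $\tau\le n$, and let $F$ be an NN-functional.*

*(i) For $t=\log n$,*
$$\mathrm E|\hat V_t-\sigma^2|\lesssim\tau^{3/2}n^{1/2}.$$

*(ii) For $1\le t\le\log n$,*
$$\mathrm E|\hat V_t-\sigma^2|\le e^{-t/2}\sigma^2+\tilde O\Big(e^{6(t^2\log n)^{1/3}}\,\tau\,(\sigma+\tau+\chi\sqrt n)\Big).$$

*(iii) If $\sigma>0$, then $d_W\big((F-\mathrm EF)/\sigma,\ \mathcal N(0,1)\big)\lesssim\tau/\sigma$.*

**Corollary 1.** *Fix $k$, $\delta$ and $\varepsilon>0$. Take $t=\sqrt{\log n}$ and $\hat V=\max(\hat V_t,0)$. As $n\to\infty$, the following hold uniformly over all feature spaces, scores and distributions that satisfy B1, B2 and the stated condition.*

*(a) If $\sigma^2\ge n^\varepsilon\tau(\tau+\chi\sqrt n)$, then $\mathrm E|\hat V/\sigma^2-1|\to0$, and $(F-\mathrm EF)/\hat V^{1/2}$ converges in law to $\mathcal N(0,1)$.*

*(b) If $n\ge\tau^{2+\varepsilon}$, then the expected Lévy distance between $\mathcal N(0,\hat V/n)$ and the law of $(F-\mathrm EF)/\sqrt n$ tends to zero.*

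*Proof of Corollary 1.* For this $t$ we have $e^{6(t^2\log n)^{1/3}}=n^{o(1)}$. The condition in (a) implies $\tau\le n$ for large $n$, because $\sigma\le2n$. So (a) follows from (ii) and (iii).

In (b) we have $\tau\le n^{1/2-\eta}$ for some $\eta=\eta(\varepsilon)>0$. If $\sigma^2\ge n^{1-\eta/2}$, then (a) and (iii) show that even the Kolmogorov distance tends to zero in mean. Otherwise $\sigma^2/n\to0$ and, by (ii), $\mathrm E\hat V/n\to0$. Both laws then concentrate at zero. ∎

The proof of Theorem 1 begins with a result that holds for arbitrary statistics of independent variables. Let $\mathrm E_U$ denote integration over $(Z_j)_{j\in U}$.

**Proposition 1.** *Let $Z_1,\dots,Z_n$ be independent. For each $A\subseteq[n]$, let $f(A)$ be a square integrable function of $(Z_j)_{j\in A}$. Put*

$$v_r=\sum_{|S|=r}\operatorname{Var}(D_Sf),\qquad\kappa_u=\sum_{|U|=u}\operatorname{Var}(\mathrm E_UD_Uf),$$

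*so that $v_0=\kappa_0=\operatorname{Var}f([n])$. Then $v_0\le v_1$, and for every $t>0$*

$$\Big|\sum_{r\ge1}(-1)^{r+1}w_rv_r-v_0\Big|\le e^{-t/2}\Big(v_0+\sum_{u\ge1}\frac{t^u}{u!}\kappa_u\Big).\tag{6}$$

*Moreover, for $1\le r\le R$,*

$$v_r\le\frac{(6R)^r}{r!}\sum_{u=0}^r\kappa_u+2^{-R}v_{r+R}.\tag{7}$$

*Proof.* Put $f_U=\mathrm E_UD_Uf$. For fixed $S$, the operators $\mathrm E_U\prod_{j\in S\setminus U}(1-\mathrm E_j)$, $U\subseteq S$, are mutually orthogonal projections that add up to the identity. The operator $1-\mathrm E_j$ annihilates every term of $D_Sf$ in which $Z_j$ is deleted. Therefore

$$D_Sf=\sum_{U\subseteq S}\ \prod_{j\in S\setminus U}(1-\mathrm E_j)\,f_U$$

is an orthogonal sum. Let $f_U=\sum_{W\cap U=\emptyset}f_{U,W}$ be the Hoeffding decomposition. The product of operators keeps exactly the components with $W\supseteq S\setminus U$. The only constant term is the one with $U=S$ and $W=\emptyset$. Summing the variances over $|S|=r$ gives

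$$v_r=\sum_{u=0}^r\sum_{q\ge1}\binom q{r-u}c_{uq},\qquad c_{uq}=\sum_{|U|=u,\ |W|=q}\mathrm Ef_{U,W}^2,\qquad\sum_{q\ge1}c_{uq}=\kappa_u.\tag{8}$$

In particular $v_0\le v_1$.

For $q\ge1$, the formula for partial alternating sums of binomial coefficients gives

$$\sum_{r\ge u}(-1)^rw_r\binom q{r-u}=\mathrm E\Big[(-1)^\Pi\binom{q-1}{\Pi-u}\mathrm I(\Pi\ge u)\Big]=e^{-t}\frac{(-t)^u}{u!}\,\frac{L_{q-1}^{(u)}(t)}{L_{q-1}^{(u)}(0)},$$

where $L_N^{(u)}(t)=\sum_{j=0}^N\binom{N+u}{N-j}(-t)^j/j!$ is the Laguerre polynomial. For $u\ge0$ and $t\ge0$ one has $|L_N^{(u)}(t)|\le e^{t/2}L_N^{(u)}(0)$; see Abramowitz and Stegun (1964, 22.14.13). Multiplying (8) by $(-1)^rw_r$ and summing over $r\ge0$ proves (6).

For (7), split the sum in (8) at $q=6R$. If $q\le6R$, then $\binom q{r-u}\le(6R)^r/r!$. If $q>6R$, then $\binom q{i+1}\ge2\binom qi$ for all $i<2R$, so that $\binom q{r-u}\le2^{-R}\binom q{r+R-u}$. ∎

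We use the Efron–Stein inequality in the forms

$$\operatorname{Var}W\le\sum_l\mathrm E(W-W^l)_+^2\le\sum_l\mathrm E(W-W_l)^2.$$

Here $W$ is a function of independent variables, $W^l$ is obtained by replacing the $l$th variable with an independent copy, and $W_l$ is any function that does not involve the $l$th variable. See Boucheron, Lugosi and Massart (2013, Theorem 3.1).

**Lemma 3.** *Let $y=(y_S)$ be a finite vector of bounded functions of independent variables. Suppose that all row and column sums of the matrix $(|y_S-y_S^l|)_{S,l}$ are at most a random variable $M$. Then $\operatorname{Var}\|y\|^2\le4\,\mathrm E[M^2\|y\|^2]$.*

*Proof.* By convexity, $\|y\|^2-\|y^l\|^2\le2\sum_S|y_S|\,|y_S-y_S^l|$. By Schur's test, the matrix has operator norm at most $M$. Apply the first form of the Efron–Stein inequality. ∎

*Proof of Theorem 1.*

**Step 1. Two reductions.** Put $\alpha_a=\mathrm ED_{\{j\}}F$ for $j\in I_a$. Lemma 2 gives

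$$\sum_{|S|=r}|D_SF|\le2n\beta_r,\qquad J_r\le4n^2\beta_r^2,\qquad|\alpha_a|\le2\beta_1/\delta.\tag{9}$$

Note that $\beta_r\lesssim1$ for $r\le2R$.

If $\chi=0$, subtract $\alpha_a$ from $g$ whenever its first argument belongs to stratum $a$. This changes neither $F-\mathrm EF$ nor $\hat V_t$. Indeed, the differences of orders $2,\dots,R$ are unaffected, and those of order one are centered within strata in (5). After division by a constant, the score is again bounded by 1. So we may suppose that all $\alpha_a=0$ when $\chi=0$.

Next, multiply both scores by the indicator that the $k$th neighbor lies in $B(x)$, where $x$ is the center. If any one index is disregarded, the number of training points in $B(x)$ is a sum of independent indicators with mean at least $\ell-1$. By Chernoff's bound, it is less than $R+k+2$ with probability $O(n^{-25})$.

The truncation therefore changes $F(A)$, for $|A|\ge n-1$, by at most $n^{-10}$ in $L^2$. It changes $\hat V_t$ only on an event of probability $O(n^{-24})$, and both versions satisfy $|\hat V_t|\lesssim n^2$ by Lemma 2. These changes are negligible in (i) and (ii). They are also negligible in (iii), which is trivial unless $\sigma\ge\tau\ge1$.

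We may thus assume that *a score with center $x$ depends only on its first argument and on the training elements lying in $B(x)$*. In particular, its difference $D_S^A$ vanishes unless $X_j\in B(x)$ for all $j\in S$. We also have

$$\sum_am_a\alpha_a^2\lesssim1+\chi n.\tag{10}$$

**Step 2. The bias.** Apply Proposition 1 to $f=F$. Let $|U|=u\ge1$. By (1), the quantities $|\mathrm E_UD_Uh_z|$ and $|\mathrm E_UD_Ug_i|$, $i\notin U$, are at most $(2\omega)^u$. For $i\in U$ the bound is $(2\omega)^{u-1}$. Since $2\omega\ge1/n$, it follows that $|\mathrm E_UD_UF|\le3nu(2\omega)^u$. As $4tn\omega^2\lesssim1/n$, we obtain

$$\sum_{u\ge2}t^u\sum_{|U|=u}\mathrm E(\mathrm E_UD_UF)^2\le9n^2\sum_{u\ge2}u^2(4tn\omega^2)^u\lesssim1.\tag{11}$$

For $u=1$, the second form of the Efron–Stein inequality gives $\kappa_1\le\sum_{j\ne l}\mathrm E(\mathrm E_jD_{\{j,l\}}F)^2$. Only centers in $B^*(X_l)$ contribute to $D_{\{j,l\}}F$. Hence, by (1),

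$$|\mathrm E_jD_{\{j,l\}}F|\le4\omega\Big(\lambda(B^*(X_l))+\#\{i\ne j:X_i\in B^*(X_l)\}\Big)+16\tau\omega,$$

where the last term accounts for $g_j$. Given $X_l$, the count is one plus a sum of independent indicators with mean at most $4\tau\ell$. Therefore

$$\kappa_1\lesssim\tau^2.\tag{12}$$

We have $\mathrm EJ_1=v_1+\sum_am_a\alpha_a^2$. Jensen's inequality and (11) give $\sum_{r\ge2}(\mathrm EJ_r-v_r)\lesssim1$. Also $w_r\le t^r/r!$, and this is at most $e^{-r}$ for $r>R$. So $\sum_{r>R}w_rv_r\lesssim1$ by (9). Now (6) yields

$$\Big|\sum_{r=1}^R(-1)^{r+1}w_r\,\mathrm EJ_r-w_1\sum_am_a\alpha_a^2-\sigma^2\Big|\le e^{-t/2}\sigma^2+\tilde O(\tau^2).\tag{13}$$

Since $2^{-R}\le n^{-5}$, the relations (7) and (9)–(12) also give, for $1\le r\le R$,

$$v_1\lesssim\sigma^2+\tau^2,\qquad\mathrm EJ_r\lesssim\frac{(6R)^r}{r!}(\sigma^2+\tau^2+\chi n).\tag{14}$$

**Step 3. Counting interactions.** Take four independent copies $Z^{(0)}=Z,Z^{(1)},Z^{(2)},Z^{(3)}$ of the training set, and call their $4n$ feature points the *pool*. Say that $x$ *sees* $j$ if $B(x)$ contains one of the four copies of $X_j$. A point of the pool sees its own index. Let $\nu$ be the sum of $\lambda$ and the counting measure of the pool, and put

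$$\mu_{jl}=\nu\{x:\ x\text{ sees both }j\text{ and }l\}.$$

For a fixed $x$, the numbers of pool points in $B(x)$ and in $B^*(x)$ have means at most $4\ell$ and $16\tau\ell$. Each exceeds twice this bound with probability at most $e^{-\ell}$. The same holds conditionally for the other pool points when $x$ itself belongs to the pool. By a union bound, Fubini's theorem and Markov's inequality, the following hold outside an event of probability at most $n^{-100}$.

* For every $x$ in the pool, $B(x)$ contains at most $8\ell+1$ pool points and $B^*(x)$ contains at most $32\tau\ell+1$.
* The points that see more than $8\ell$ indices have $\lambda$-measure at most $1/n$.

Now $\sum_l\mu_{jl}$ is the $\nu$-integral, over the points that see $j$, of the number of indices that they see. On the good event just described, we thus have

$$\max_j\sum_l\mu_{jl}\le4(36\tau\ell+1)(8\ell+1)+1\lesssim\tau.\tag{15}$$

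Every variable to which we apply these bounds is at most $n^{20}$ in absolute value. The exceptional event therefore contributes at most 1 to each expectation below.

**Step 4. The random error.** Fix $1\le r\le R$ and put $W_r=\sum_{|S|=r}y_S^2$. Replace $Z_l$ by $Z_l^{(1)}$. A term of $y_S$ can change only if its old or new center sees $l$ and every index in $S$. Lemma 2 therefore gives

$$|y_S-y_S^l|\lesssim\mu_{jl}\quad\text{for any }j\in S,\qquad\sum_{|S|=r}|y_S-y_S^l|\lesssim\mu_{ll}.$$

By (15), Lemma 3 and the Efron–Stein inequality,

$$\operatorname{Var}W_r\lesssim\tau^2(\mathrm EW_r+1),\qquad\operatorname{Var}\hat\alpha_a\lesssim\tau^2/n.\tag{16}$$

In the same way $|D_SF|\lesssim\mu_{jj}$ for $j\in S$. Together with (9), this gives

$$\mathrm EJ_r\lesssim n\tau.\tag{17}$$

If $\chi=0$, then $\hat J_r=W_r=J_r$ and $\mathrm E\hat\alpha_a=\alpha_a$. If $\chi=1$, two further comparisons are needed.

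*Comparison of $\hat J_r$ with $W_r$.* We have $\hat J_r-W_r=\sum_{i,j}e_{ij}$, where

$$e_{ij}=\sum_{|S|=r}\Big\{2(D_S^{-j}g_i-D_Sg_i)D_S^{-j}h_{Z_j}+\mathrm I(i\ne j)D_S^{-ij}h_{Z_i}D_S^{-ij}h_{Z_j}-D_S^{-i}h_{Z_i}D_S^{-j}h_{Z_j}\Big\}.$$

By Lemma 2, $|e_{ij}|\lesssim1$. This term is determined by the training elements in $B(X_i)\cup B(X_j)$. It vanishes unless $X_j\in B(X_i)$ or $X_i\in B(X_j)$.

On the good event, the pool contains $\lesssim n$ ordered pairs $(x,x')$ with $x'\in B(x)$. Let $n_l$ count those in which $x$ or $x'$ sees $l$. There are $\lesssim\tau$ pool points that see $l$, and each belongs to $\lesssim\tau$ such pairs. Hence $n_l\lesssim\tau^2$. Each pair sees $\lesssim1$ indices, so $\sum_ln_l\lesssim n$. Replacing $Z_l$ changes $\sum e_{ij}$ by $\lesssim n_l$. It follows that

$$\mathrm E|\hat J_r-W_r|\lesssim n,\qquad\operatorname{Var}(\hat J_r-W_r)\lesssim n\tau^2.\tag{18}$$

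*Comparison of $\mathrm E\hat J_r$ with $\mathrm EJ_r$.* Expand $G=\sum_ig_i$ in the middle term of (4). A test point is independent of everything else in its product. So, without changing the expectation, we may replace the test point $Z_j$ by $Z_j^{(2)}$, and the test point $Z_i$ in the last sum by $Z_i^{(1)}$. If we now drop the superscripts $-j$ and $-ij$ and allow $i=j$, the expectation becomes exactly $\mathrm EJ_r$.

Consider a product indexed by $(i,j)$, summed over $S$, before and after this last change. Its centers are $x\in\{X_i,X_i^{(1)}\}$ and $x'=X_j^{(2)}$. Both versions are $\tilde O(1)$, and both vanish unless some $X_s$ lies in $B(x)\cap B(x')$. Integrating first over $x'$ gives

$$\mathrm P[X_s\in B(x)\cap B(x')]\le4\tau\omega\,\mathrm P[X_s\in B(x)].$$

The sum of these probabilities over $s$ is $\lesssim\tau/n$. So the pairs with $i=j$ contribute $\tilde O(\tau)$ in total.

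For $i\ne j$, the two versions can differ only if, in addition, a withheld point $X_e$ lies in $B(x)\cup B(x')$. Here $e=j$, or else $e=i$ and $x=X_i^{(1)}$. The point $X_e$ is independent of $x$, $x'$ and all $X_s$ with $s\ne e$. For $s\ne e$ the additional condition therefore costs a factor $2\omega$. For $s=e$ the displayed bound is already at most $4\tau\omega^2$. Each pair thus contributes $\tilde O(\tau/n^2)$.

Likewise, in $m_a\hat\alpha_a$, withholding $Z_i$ affects the terms with test point $Z_i^{(1)}$ only if $X_i\in B(X_i^{(1)})$, which has probability at most $\omega$. We conclude that

$$|\mathrm E\hat J_r-\mathrm EJ_r|\lesssim\tau,\qquad|\mathrm E\hat\alpha_a-\alpha_a|\lesssim1/n.\tag{19}$$

*Conclusion of (i) and (ii).* For both values of $\chi$ we now have $\mathrm EW_r\le\mathrm EJ_r+\tilde O(\chi n)$. Since $m_a\alpha_a^2\le\mathrm EJ_1$, the bounds (16), (18) and (19) imply

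$$\mathrm E|\hat J_r-\mathrm EJ_r|\lesssim\tau\big(\sqrt{\mathrm EJ_r}+1+\chi\sqrt n\big),\qquad m_a\mathrm E|\hat\alpha_a^2-\alpha_a^2|\lesssim\tau\sqrt{\mathrm EJ_1}+\tau^2.$$

Combining these with (13) gives

$$\mathrm E|\hat V_t-\sigma^2|\le e^{-t/2}\sigma^2+\tilde O\Big(\tau^2+\chi\tau\sqrt n+\tau\sum_{r=1}^Rw_r\sqrt{\mathrm EJ_r}\Big).\tag{20}$$

For (i), insert (17) and use $\sigma^2\le v_1\le\mathrm EJ_1\lesssim n\tau$ and $\tau\le n$. For (ii), insert (14). With $\zeta=(6Rt^2)^{1/3}$ and $R\le9\log n$,

$$\sum_rw_r\Big(\frac{(6R)^r}{r!}\Big)^{1/2}\le\sum_r\Big(\frac{\zeta^r}{r!}\Big)^{3/2}\le e^{3\zeta/2}\le e^{6(t^2\log n)^{1/3}}.$$

This proves (ii).

**Step 5. Normal approximation.** Regard $F$ as a function of $Z$. Let $Z^A$ be obtained by replacing $Z_j$ with $Z_j^{(1)}$ for all $j\in A$. For $j\notin A$ put $\Delta_j^A=F(Z^A)-F(Z^{A\cup\{j\}})$, and let

$$T_A=\sum_{j\notin A}\Delta_j^\emptyset\Delta_j^A,\qquad T=\frac12\sum_{A\subsetneq[n]}\frac{T_A}{\binom n{|A|}(n-|A|)}.$$

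Theorem 2.2 of Chatterjee (2008), which holds for arbitrary independent variables, gives

$$d_W\Big(\frac{F-\mathrm EF}\sigma,\mathcal N(0,1)\Big)\le\frac{\sqrt{\operatorname{Var}T}}{\sigma^2}+\frac1{2\sigma^3}\sum_j\mathrm E|\Delta_j^\emptyset|^3.\tag{21}$$

Write $T_A=(\|y^+\|^2-\|y^-\|^2)/4$, where $y_j^\pm=\Delta_j^\emptyset\pm\Delta_j^A$ for $j\notin A$. These vectors are functions of the independent pairs $(Z_l,Z_l^{(1)})$. A score does not depend on a coordinate that its center does not see. Hence replacing the $l$th pair by $(Z_l^{(2)},Z_l^{(3)})$ changes $y_j^\pm$ by at most $8\mu_{jl}$.

Further, $\mathrm E(\Delta_j^A)^2\le2\operatorname{Var}(D_{\{j\}}F)$, so $\mathrm E\|y^\pm\|^2\le8v_1$. Lemma 3 and (15) yield $\operatorname{Var}T_A\lesssim\tau^2(v_1+1)$. The weights in $T$ add up to at most $\log n$, so the same bound holds for $\operatorname{Var}T$.

Finally, $|\Delta_j^\emptyset|\le2\mu_{jj}$, and therefore $\sum_j\mathrm E|\Delta_j^\emptyset|^3\lesssim\tau(v_1+1)$. For $\sigma\ge\tau/2$, (14) gives $v_1+1\lesssim\sigma^2$, and (21) proves (iii). For smaller $\sigma$ the assertion is trivial, since the distance is at most 2. ∎

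For an observable statistic the procedure can be stated in words. Find the $R+k$ nearest neighbors of every training point. List the groups $S$ of at most $R$ points that arise in the proof of Lemma 2, and add up the differences that belong to the same group. Only $\lesssim n$ groups occur. Square the totals, after centering those of single points within strata. Then add the squares with weights $w_{|S|}$, using a plus sign for groups of odd size and a minus sign for groups of even size. Since (5) is a quadratic form in the scores, polarization gives the covariances between different cells of a confusion matrix.

## 5 Lower bounds and an example

In this section $\mathfrak X$ is Euclidean $\mathbb R^d$ and the classifier is the 1NN-rule. There are two classes, with $m=n/2$ training points each. We write $\hat p=\hat p_{12}$ and $p=p_{12}$.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and all $d$.*

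*(i) If $\tau\le n/(\log n)^2$, then for every estimator $\tilde V$ there is a pair of class densities with*
$$\mathrm E|\tilde V-\operatorname{Var}(m\hat p)|\ge c\,\tau^{3/2}(n/\log n)^{1/2}.$$

*(ii) If $n\le\tau^2$, then every estimator of the law of $\sqrt n(\hat p-\mathrm E\hat p)$ has expected Lévy error at least $c$ for some pair of class densities.*

*(iii) If $n\le\tau$, the same is true for the law of $\sqrt n(\hat p-p)$.*

*Proof.* Choose unit vectors $e_1,\dots,e_\tau$ with pairwise distances greater than 1. A *star* at $x$ consists of a *hub* at $x$, *spokes* at the points $x+e_i$, and a *guard* at $x+10e_1$. These are small balls that carry uniform distributions. Their radius is so small that every point of a spoke is nearer to all of its own spoke than to the hub, and nearer to all of the hub than to any other ball. Different stars are placed at least 100 apart.

Class 1 gives mass $1/m$ to every spoke in use and divides the rest equally among the guards. Class 2 gives mass $\theta/m$ to every hub and puts the rest in one remote ball.

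(i) Use $N=\lfloor m/(20\tau\log m)\rfloor$ stars with all their spokes. Outside an event of probability $O(m^{-8})$, every guard contains at least two points. A training point of class 1 is then misclassified by CV exactly when it is alone in a spoke and the hub of its star is occupied. Thus

$$m\hat p=F_0:=\sum_{i=1}^N\eta_i\xi_i,$$

where $\eta_i$ indicates that hub $i$ is occupied and $\xi_i$ counts the singly occupied spokes of star $i$. The variances of $m\hat p$ and $F_0$ differ by $O(m^{-6})$.

The families $(\eta_i)$ and $(\xi_i)$ are independent, and the law of the second does not depend on $\theta$. With $K=\sum_i\eta_i$,

$$\operatorname{Var}F_0=(\mathrm E\xi_1)^2\operatorname{Var}K+\operatorname{Var}(\xi_1)\,\mathrm EK+\operatorname{Cov}(\xi_1,\xi_2)\,\mathrm E[K(K-1)].\tag{22}$$

Here $\tau/e\le\mathrm E\xi_1\le\tau$, and

$$\operatorname{Cov}(\xi_1,\xi_2)=\tau^2\Big\{\big(1-\tfrac1m\big)\big(1-\tfrac2m\big)^{m-2}-\big(1-\tfrac1m\big)^{2m-2}\Big\}=O(\tau^2/m).$$

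Put $q=(1-\theta/m)^m$ and $q_2=(1-2\theta/m)^m$. Then

$$\mathrm EK=N(1-q),\qquad\mathrm E[K(K-1)]=N(N-1)(1-2q+q_2),$$
$$\operatorname{Var}K=N(q-q^2)+N(N-1)(q_2-q^2).$$

For $1/4\le\theta\le1/2$ and large $m$, the derivative of $q-q^2$ in $\theta$ is at least $1/10$, and that of $q_2-q^2$ is $O(1/m)$. The middle term of (22) increases with $\theta$. Since $N/m\to0$,

$$\frac{d}{d\theta}\operatorname{Var}F_0\ge\frac{\tau^2N}{10e^2}-O\Big(\frac{\tau^2N^2}m\Big)\ge\frac{\tau^2N}{100}.$$

Take $\theta_0=1/4$ and $\theta_1=1/4+1/(4\sqrt N)$. The two variances of $F_0$ differ by at least $\tau^2\sqrt N/400$. Bound the Kullback–Leibler divergence of each observation by its $\chi^2$-divergence. The divergence between the two laws of the training set is then at most

$$\frac{N(\theta_1-\theta_0)^2}{\theta_0(1-N\theta_0/m)}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The sum of the two risks is therefore at least half the difference between the two targets. This proves (i).

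(ii) Use one star with $\lceil\sqrt m\rceil\le\tau$ spokes, and compare $\theta=0$ with $\theta=1$. If the hub is empty, then $\hat p=p=0$. This always happens for $\theta=0$.

For $\theta=1$ the hub is occupied with probability tending to $1-e^{-1}$, independently of class 1. The number of singly occupied spokes, divided by $\sqrt m$, tends to $e^{-1}$ in probability. Hence the bounded variables $\sqrt n\,\hat p$ converge in law to $\sqrt2/e$ times a nondegenerate Bernoulli variable. The two target laws thus stay at a Lévy distance at least some $c'>0$.

Given that the hub is empty, the training set has the same law for $\theta=1$ as for $\theta=0$. This event has probability $(1-1/m)^m\ge1/4$. By the triangle inequality, the sum of the two risks is at least $c'/4$.

(iii) Repeat this argument with $m\le\tau$ spokes, so that the guard has no mass. When the hub is occupied, $m(\hat p-p)=N_1-N_0$, where $N_i$ is the number of spokes that contain exactly $i$ points. Esty's (1983) limit theorem for the Good–Turing estimator, applied to $m$ draws from $m$ equally likely cells, gives

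$$(N_1-N_0)/\sqrt m\ \to\ \mathcal N(0,\,2e^{-1}-e^{-2})\quad\text{in law}.$$

So the target for $\theta=1$ again stays away from the point mass at zero, which is the target for $\theta=0$. ∎

For fixed $n$, the targets are continuous in the class distributions with respect to total variation, and $\tilde V$ may be clipped to $[0,n^2]$. Theorem 2 therefore remains true, with a smaller $c$, for the continuous positive densities assumed by Belyaev.

**Example.** Resampling of NN-clusters does not estimate the variance uniformly, even on the line. Let $s=\lfloor m^{2/3}\rfloor$. Class 1 gives mass $1/m$ to a short interval around each of $3,6,\dots,3s$. It divides the rest equally among short intervals around $-3,-6,\dots,-3\lfloor m^{5/6}\rfloor$. Class 2 is divided equally among short intervals around $4,7,\dots,3s+1$.

With probability tending to one, all intervals of class 2 and all negative intervals contain at least two points, and no interval of class 1 contains more than $2m^{1/6}$ points. Then $m(\hat p-p)=N_1-N_0$, where $N_i$ counts the positive intervals of class 1 that contain $i$ points. The $s$ counts in these intervals are within total variation distance $s/m$ of independent Poisson variables with mean 1. So $m(\hat p-p)$ is asymptotically $\mathcal N(0,2s/e)$.

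Let the $j$th NN-cluster contain $u_j$ points of class 1, of which $u_j'$ are misclassified. The linear term in Belyaev's expansion (38), multiplied by $m$, has resampling variance

$$\sum_j(u_j'-u_j\hat p)^2=N_1(1-\hat p)^2+O(\hat p^2m^{7/6})=(s/e)(1+o_p(1)).$$

This is half of the correct value. Corollary 1(a) does apply to the example, since $\tau=2$ and $\sigma^2$ is at least of order $n^{2/3}$.

## 6 Discussion

In the worst case, the size of training set needed to assess an NN-classifier depends on how many points can share a neighbor. Smoothness of the class distributions is not required. A single hub, whose absence from the sample leaves no trace, can shift the number of CV-errors by an amount of order $\tau$. Corollary 1(a) shows that the sampling distribution of an NN-statistic can be recovered as soon as its standard deviation exceeds this amount by a small power of $n$.

Several questions remain. The logarithmic factors in Theorem 1 are not optimized, and we do not know whether they can be removed. No numerical study has been made, and the constants are too crude to guide the choice of $t$ in small samples. For the deviation $\hat p-p$ taken alone, the required sample size is located only between $\tau$ and $\tau^{2+\varepsilon}$. Finally, $k$ is fixed and the training elements are independent, so growing neighborhoods and spatially dependent plots are not covered.
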